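# Finite-time Approximability of Bayesian Ranking and Selection with Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian ranking and selection among $M$ alternatives with a correlated normal prior, and ask what fraction of the Bayes-optimal value a polynomial-time policy can guarantee. Wang and Powell gave the fraction $1-1/e$ for the knowledge-gradient policy under submodularity assumptions that can fail. We determine the correct exponent of $\log M$ when no such assumption is made. The knowledge-gradient policy, started from a suitable initial design, is within a factor $O(\sqrt{\log M/\log\log M})$ of the optimal adaptive policy for every covariance matrix, noise level and budget. No polynomial-time policy is within $(\log M)^{1/2-\epsilon}$, unless 3-SAT has a randomized algorithm running in time $2^{O(m^{1-\beta})}$ for some $\beta>0$. No polynomial-time policy is within any constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also find the exact order of the benefit of adaptivity, and obtain a constant factor for the usual kernels in fixed dimension.

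## 1 Introduction

In a ranking and selection (R&S) problem, an experimenter spends a fixed number of noisy measurements on finitely many alternatives and then recommends one of them. Given a prior, the best way to do this solves a dynamic program whose state is the whole posterior. That program is rarely solvable, so simpler policies are used. We ask how much must be lost by doing so.

The question matters most when the alternatives far outnumber the measurements, as in materials design, drug discovery and Bayesian optimization. Learning then relies on correlation, which lets one measurement inform many alternatives.

The knowledge-gradient (KG) policy is due to Gupta and Miescke [15]. Frazier, Powell and Dayanik analyzed it [9] and extended it to correlated beliefs [10]. Wang and Powell [22] sought a finite-time comparison with the optimal policy, and gave the factor $1-1/e$ under either of two submodularity assumptions. They showed that the first assumption fails for independent normal priors. The second can fail too, since the value of information need not be concave [8]. Li and Gao [18] later bounded the error probability and regret of KG for independent alternatives with fixed means.

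A neighboring literature treats budgeted learning with independent arms. Guha and Munagala [14] gave the first constant-factor approximation, and Guha [13] recently obtained the factor $0.43$. For correlated centered normal priors and $N\ge500$ *noiseless* measurements, Wüthrich, Schölkopf and Krause [23] guarantee about $\sqrt{\log N/\log M}$ times the value of perfect information. Grünewälder et al. [12] analyze fixed designs, also without noise. Inapproximability is known for the related problems of active search [17] and robust subspace recovery [16]. We know of no earlier inapproximability result for normal R&S, and of no unconditional approximation ratio covering all covariances and noise levels.

Our main result is that the best ratio attainable in polynomial time is $(\log M)^{1/2-o(1)}$. Theorem 4.2 gives the unconditional upper bound $O(\sqrt{\log M/\log\log M})$. Theorem 5.7 rules out $(\log M)^{1/2-\epsilon}$ under the Almost-Exponential Time Hypothesis. It holds for priors with mean zero and unit variances, with unit noise, and even if the policy receives a superpolylogarithmic multiple of the budget. Theorem 5.8 rules out every constant assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A general guarantee of the kind sought in [22] is therefore unavailable to KG and to every other polynomial-time policy. In addition, we show that the "prior-optimal" benchmark of [22] falls below the true optimum by a worst-case factor $\Theta(\sqrt{\log M/\log\log M})$, and we recover a constant ratio for the squared-exponential priors used there.

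Section 2 sets up the model and Section 3 defines the policy. Section 4 proves the guarantees and Section 5 proves the lower bounds. The longer auxiliary proofs are in the appendix.

## 2 Ranking and Selection Problems

Let $\mathcal X$ be a set of $M\ge2$ alternatives with means $\mu\sim\mathcal N(\theta^0,\Sigma)$. At time $n=0,\dots,N-1$ a policy chooses $x^n$ and observes $\mu_{x^n}$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Let $\theta^n$ be the posterior mean and $\hat x=\arg\max_x\theta^N_x$. The value of a policy and the optimal value are
$$V(\pi)=\mathbb E[\mu_{\hat x}]=\mathbb E\big[\max_x\theta^N_x\big],\qquad V_N^*=\sup_\pi V(\pi).$$
For a fixed allocation $Z$, the value of information is $v(Z)=V(Z)-\max_x\theta_x^0$. By Jensen's inequality, additional measurements never reduce the value.

As in budgeted learning, we assume $\theta^0\ge0$ so that ratios are meaningful. A policy has *ratio* $\varrho(M)$ if $V(\pi)\ge V_N^*/\varrho(M)$ on all instances with $M$ large. A constant prior mean can be subtracted, and the ratio then applies to the gain over the prior mean.

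A policy is *efficient* if its measurements are chosen by a randomized algorithm in time polynomial in the budget and the length of the rational input $(\theta^0,\Sigma,\sigma)$. The algorithm reads polynomially many digits of each observation. Logarithms are natural. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Write $\mu_x=\theta^0_x+\langle a_x,g\rangle$ with $g$ standard normal, and put $d(x,y)=\|a_x-a_y\|$. After $n$ measurements the posterior of $g$ is $\mathcal N(\hat g^n,I-Q_n)$, where
$$0\preceq Q_{n-1}\preceq Q_n\preceq I,\qquad \operatorname{tr}Q_n\le\operatorname{rank}Q_n\le n. \tag{1}$$
If $\sigma=0$, then $Q_n$ is the projection onto the span of the measured vectors. If $\sigma>0$, then
$$Q_n=I-(I+\Lambda_n)^{-1}\preceq\Lambda_n,\qquad \Lambda_n=\sigma^{-2}\sum_{i<n}a_{x^i}a_{x^i}^T. \tag{2}$$
Given the past and the choice $x^{n-1}$, the matrix $Q_n$ is known and $\hat g^n-\hat g^{n-1}\sim\mathcal N(0,Q_n-Q_{n-1})$. In particular $\mathbb E[\hat g^N(\hat g^N)^T]=\mathbb E Q_N$.

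We use the following facts about centered normal vectors with $K$ coordinates [3].

- If all variances are at most $\rho^2$, the expected maximum is at most $\rho\sqrt{2\log K}$.
- If all pairwise $L^2$ distances are at least $\rho$, it is at least $c\rho\sqrt{\log K}$ (Sudakov).
- It is monotone in the pairwise distances (Sudakov–Fernique).
- It is at most $C\int_0^\infty\sqrt{\log K(t)}\,dt$, where $K(t)$ is the covering number at radius $t$ (Dudley).

The next lemma bounds the value of an adaptive policy by counting the vectors about which it learns much. Which vectors these are may depend on the observations. The proof is in Appendix A.1.

**Lemma 2.1.** *Let $\epsilon_0\ge\epsilon_1\ge\cdots$ tend to zero, and let $(u_i)$ be finitely many vectors of norm at most $\epsilon_0$. Suppose that on every sample path at most $K_j$ of them satisfy $u_i^TQ_Nu_i>\epsilon_j^2$. Then*
$$\mathbb E\max_i\langle u_i,\hat g^N\rangle\le\sum_{j\ge1}\epsilon_{j-1}\sqrt{2\log(1+K_j)}.$$

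Taking the vectors $a_x$ and $\epsilon_2=0$ gives, when $\theta^0=0$,
$$V(\pi)\le\epsilon_0\sqrt{2\log(1+K_1)}+\epsilon_1\sqrt{2\log(1+M)}. \tag{3}$$

## 3 Knowledge Gradient with an Initial Design

The KG policy measures an alternative that maximizes the expected one-step increase of $\max_x\theta^n_x$. It is usually started from a space-filling design. We take the design from the farthest-point ordering of Gonzalez [11], and let the noise level determine its size.

Choose $x_1$ arbitrarily. Given $x_1,\dots,x_j$, let
$$\rho_j=\max_x\min_{i\le j}d(x,x_i),$$
and let $x_{j+1}$ be a new alternative attaining the maximum. The sequence $\rho_j$ is nonincreasing, and $x_1,\dots,x_j$ are pairwise at least $\rho_{j-1}$ apart.

**Definition 3.1 (Seeded KG).** For $N\ge2$ let $N_0=\max(2,\lceil N/2\rceil)$. Call $j\in\{2,\dots,\min(M,N_0)\}$ *resolved* if
$$\lfloor N_0/j\rfloor\,\rho_{j-1}^2\ge2\sigma^2 .$$
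Let $s$ be the largest resolved index, or $s=2$ if there is none. The allocation $Z_0$ measures each of $x_1,\dots,x_s$ exactly $n_0=\lfloor N_0/s\rfloor$ times. The policy SKG performs $Z_0$ and spends the remaining budget by KG. For $N=1$ it is KG, which is then optimal.

The allocation $Z_0$ is computed from $\Sigma$ and $\sigma$ by rational arithmetic in polynomial time. For $N\ge2$ our guarantees come from $Z_0$ alone, so they also hold if the KG steps are approximated or replaced.

## 4 Finite-time Analysis of the Seeded Policy

Put $R(M)=\sqrt{\log M/\log\log M}$ for $M\ge16$, and $R(M)=1$ otherwise. We first show that SKG has ratio $O(R(M))$. We then show that no fixed allocation does better in the worst case, and finally improve the bound for kernel priors.

### 4.1 Guarantees for an Arbitrary Covariance

**Proposition 4.1.** *If $\theta^0=0$ and $N\ge2$, then*
$$V_N^*\le C\Big(1+\sqrt{\frac{\min(s,\log M)}{\log s}}\Big)\,v(Z_0).$$

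*Proof.* Suppose first that $s$ is resolved. Let $S=\{x_1,\dots,x_s\}$, $\rho=\rho_s$ and $w=\mathbb E\max_{x\in S}\mu_x$.

For $x,y\in S$ with $d(x,y)>0$, consider the posterior mean of $\mu_x-\mu_y$ under $Z_0$. Conditioning only on the difference of the two sample means shows that its variance is at least
$$\frac{d(x,y)^4}{d(x,y)^2+2\sigma^2/n_0}\ge\frac{d(x,y)^2}{2}. \tag{4}$$
The Sudakov–Fernique and Sudakov inequalities give
$$v(Z_0)\ge w/\sqrt2,\qquad w\ge c\rho\sqrt{\log s}. \tag{5}$$
If $s=M$, then $V_N^*\le w$ and we are done. Otherwise we claim that, for every policy and every path,
$$\operatorname{tr}Q_N\le13s. \tag{6}$$
For $s=N_0$ this follows from (1). For $s<N_0$ the index $s+1$ is unresolved, so $\sigma>0$ and $N\rho^2\le 2N_0\rho^2<8(s+1)\sigma^2\le12s\sigma^2$. Let $P$ project onto the span of $\{a_x:x\in S\}$. Since $\|(I-P)a_x\|\le\rho$ for all $x$, (2) gives
$$\operatorname{tr}Q_N\le s+\operatorname{tr}\big((I-P)\Lambda_N\big)\le s+N\rho^2/\sigma^2,$$
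which proves (6).

Let $x'$ be a point of $S$ nearest to $x$, and put $r_x=a_x-a_{x'}$. Then $\|r_x\|\le\rho$ and
$$V(\pi)\le w+\mathbb E\langle r_{\hat x},g\rangle. \tag{7}$$
The last term is at most $\mathbb E\max_x\langle r_x,g\rangle\le\rho\sqrt{2\log M}$. It also equals $\mathbb E\langle r_{\hat x},\hat g^N\rangle$, which is at most $\rho\sqrt{\mathbb E\operatorname{tr}Q_N}\le\rho\sqrt{13s}$. Together with (5), this settles the resolved case.

Now suppose that no index is resolved. Put $\rho=\rho_1$, so that $n_0\rho^2<2\sigma^2$ and $N\le6n_0$. Write $a_{x_1}=ae$ with $a\ge0$ and $\|e\|=1$. Let
$$b=\max_x|\langle a_x-a_{x_1},e\rangle|\le\rho,\qquad \phi(t)=t/\sqrt{1+t^2}.$$
Then
$$\sqrt{2\pi}\,v(Z_0)\ge\max\Big\{\frac{\rho^2\sqrt{n_0}}{2\sigma},\ b\,\phi\Big(\frac{a\sqrt{n_0}}\sigma\Big)\Big\}. \tag{8}$$
The first bound uses the left side of (4) for the pair $x_1,x_2$. The second uses only the measurements of $x_1$, after which the posterior mean of $g$ is $\phi(a\sqrt{n_0}/\sigma)\,e$ times a standard normal variable.

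For any policy, $\mathbb E\hat g^N=0$, and so
$$V(\pi)=\mathbb E\max_x\langle a_x-a_{x_1},\hat g^N\rangle\le b\sqrt{\mathbb E\,e^TQ_Ne}+\rho\sqrt{\mathbb E\operatorname{tr}\big((I-ee^T)Q_N\big)}.$$
By (2), the second term is at most $\rho^2\sqrt N/\sigma$. For the first term, $e^T(I+\Lambda_N)^{-1}e\ge(1+e^T\Lambda_Ne)^{-1}$ gives
$$\sqrt{e^TQ_Ne}\le\phi\Big(\frac{(a+\rho)\sqrt N}\sigma\Big)\le\sqrt6\,\phi\Big(\frac{a\sqrt{n_0}}\sigma\Big)+\frac{\rho\sqrt N}\sigma .$$
Here we used that $\phi$ is increasing, concave and 1-Lipschitz, with $\phi(0)=0$. Comparing with (8) gives $V(\pi)\le Cv(Z_0)$. ∎

**Theorem 4.2.** *For every $\theta^0\ge0$, every covariance matrix, every $\sigma\ge0$ and every budget $N$,*
$$V(\mathrm{SKG})\ge\frac{c}{R(M)}\,V_N^*.$$

*Proof.* We may assume $N\ge2$. The function $t/\log t$ increases for $t\ge e$, so $\min(s,\log M)/\log s\le CR(M)^2$ for all $s\ge2$. Proposition 4.1 thus proves the case $\theta^0=0$.

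In general, subtracting the known prior means from the observations identifies the policies of the given problem with those of the centered one. Hence $V_N^*$ is at most $\max_x\theta^0_x$ plus the centered optimum. The value $V(Z_0)$ is at least $\max_x\theta_x^0$. Since $\theta^0\ge0$, it is also at least the centered value of $Z_0$. ∎

### 4.2 Prior-optimality and the Benefit of Adaptivity

Wang and Powell define the *prior-value* of a policy as the average of $v(Z)$ over the allocations it produces. Its maximum is $\max_{|Z|=N}v(Z)$. The next result determines how far this benchmark can be from the true optimum.

**Theorem 4.3.** *Over centered instances with $M$ alternatives and $V_N^*>0$, the supremum of $V_N^*/\max_{|Z|=N}v(Z)$ is $\Theta(R(M))$.*

*Proof.* The upper bound follows from Proposition 4.1. For the lower bound, let the alternatives be the nodes of a binary tree of depth $h$, adding copies of the root to reach any given $M$. Put independent standard normal variables on the edges, and let $\mu_x$ be their sum along the path from the root to $x$. Take $\sigma=1$ and $N=2h$.

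An adaptive policy can measure both children of its current node and move to the one with the larger observation. Each step gains $1/\sqrt{2\pi}$ in expectation, so $V^*_N\ge h/\sqrt{2\pi}$.

The root paths of a fixed allocation form a subtree with at most $2h^2+1$ nodes. Every node has the same posterior mean as its deepest ancestor in this subtree. Therefore $v(Z)\le\sqrt{2h\log(2h^2+1)}$, and the ratio is at least $c\sqrt{h/\log h}$. ∎

### 4.3 A Constant Factor for Kernel Priors

**Theorem 4.4.** *Let $\mathcal X\subset\mathbb R^p$ and $\Sigma_{xx}=1$ for all $x$. Suppose that for some $A\ge1$ and $\nu\in(0,1]$,*
$$A^{-1}\min(|x-y|,1)^\nu\le d(x,y)\le A|x-y|^\nu,\qquad|\Sigma_{xy}|\le Ae^{-|x-y|/A}.$$
*Then $V(\mathrm{SKG})\ge c(p,\nu,A)\,V_N^*$ for all $\theta^0\ge0$, $\sigma$ and $N$.*

The proof is in Appendix A.2. After rescaling, the hypothesis holds for the squared-exponential kernel and for the Matérn kernels of order $1/2$, $3/2$ and $5/2$. The constant does not depend on the set $\mathcal X$, the length scales or the prior variance.

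## 5 Analysis of the Hardness of Ranking and Selection

We now show that the exponent $1/2$ in Theorem 4.2 cannot be improved by any efficient policy, adaptive or not. We use the randomized form of Manurangsi's Almost-Exponential Time Hypothesis [19].

**Assumption 1 (Almost-ETH).** For no $\beta>0$ can satisfiability of 3-CNF formulas with $m$ clauses be decided by a bounded-error randomized algorithm in time $2^{O(m^{1-\beta})}$.

A refutation of the stronger Exponential Time Hypothesis was announced in 2026 (see [20]). We use neither that hypothesis nor its gap version. Assumption 1 is needed only for Theorem 5.7.

From a formula we will build a list of unit vectors. If the formula is satisfiable, very many of them lie near a hidden subspace of dimension at most $N$, and measuring that subspace is valuable. If the formula is far from satisfiable, every subspace of comparable dimension is nearly orthogonal to almost all of the vectors. Inequality (3) then bounds the value of every policy.

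Indexing by large partial solutions is the idea of birthday repetition [1]. Entropy was used to analyze such constructions in [4], and random thinning appears in [2, 5]. What we add is to thin at exactly the density of the hidden solution, and to amplify the resulting small entropy gap into a statement about all subspaces.

### 5.1 Simulation and Random Signs

**Lemma 5.1.** *On a centered instance with variances at most 4, the value of an efficient policy can be estimated within $\pm1$, with probability $0.99$, in time polynomial in the budget and the input length.*

*Proof.* Generate $\mu$ and all $MN$ potential observations, run the policy, and record $\max_x\theta_x^N$. Its second moment is at most $4M$, so the average of $O(M)$ runs suffices.

Polynomial precision is enough for this simulation. Each potential observation is normal, with variance either zero or at least $2^{-\mathrm{poly}}$, so the digits read by the policy are reproduced except with negligible probability. Given the measured alternatives, $\theta^N$ is linear in the observations, with rational coefficients of polynomial length. ∎

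**Lemma 5.2.** *Let $J_1,\dots,J_K\subseteq\{1,\dots,D\}$ have size at most $\omega^2$. Let $u_t=\omega^{-1}\sum_{i\in J_t}\pm e_i$, with all signs independent and uniform. Suppose $0<\tau\le1/16$ and $\tau^2\omega^2\ge16\log(K/\tau)$. With probability at least $1-4\tau/K$:*

*(a) $|\langle u_t,u_{t'}\rangle|\le1/16$ for all $t\ne t'$.*

*(b) For every matrix $0\preceq Q\preceq I$, all but at most $D^2$ indices $t$ satisfy*
$$\sqrt{u_t^TQu_t}\le\Big(\omega^{-2}\sum_{i\in J_t}Q_{ii}\Big)^{1/2}+3\tau .$$

The proof is in Appendix A.3.

### 5.2 A Sparse Family of Independent Sets

By Dinur's PCP theorem [6], there is a constant $\delta\in(0,1)$ with the following property. A 3-CNF formula with $m_0$ clauses can be mapped in polynomial time to one with $m=m_0(\log m_0)^{O(1)}$ clauses of three literals each. If the original is satisfiable, so is the image (*yes case*). Otherwise no assignment satisfies more than $(1-\delta)m$ clauses of the image (*no case*).

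Form the usual conflict graph $G$ (cf. [7]). Its vertex set $U$ consists of the literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. In Sections 5.2 and 5.3 we write $n=|U|=3m$ and take $n$ large. In the yes case $G$ has an independent set $U^*$ of size $m$. In the no case every independent set has size at most $(1-\delta)m$.

Let $h$ be the binary entropy function. Fix a rational $\beta\in(0,1/6)$, and a rational $\xi\in(0,\delta/12]$ with $h(\xi)+\xi\log6\le\delta/4$. Put
$$r=\lfloor n^{1-\beta}\rfloor,\qquad\alpha=\frac rn,\qquad\eta=\frac{\xi^3\alpha}6,\qquad H_0=\log\frac mr=\log\frac1{3\alpha}.$$
Constants in these two sections may depend on $\beta$. Note that $\eta r\ge cn^{1-2\beta}$.

For $q\in[0,1]^U$ with $\sum_vq_v=r$, define the concave function
$$H(q)=\frac1r\sum_vq_v\log\frac1{q_v}.$$
A uniformly random $r$-subset of $U^*$ has marginals with $H(q)=H_0$, and its Shannon entropy is about $mh(r/m)$. In the no case this combination is impossible. The proof of the following lemma is in Appendix A.4.

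**Lemma 5.3.** *In the no case, let $Y$ be a random independent set of size $r$, with marginals $q_v=\mathbb P(v\in Y)$. If $H(q)\le H_0+\eta$, then the Shannon entropy of $Y$ is at most $mh(r/m)-4\eta r$.*

Enumerate the independent $r$-sets of $G$, and keep each one independently with probability
$$p_*=2^{\lfloor\eta r\rfloor}\Big/\binom mr .$$
Call the resulting family $\mathcal Y$. For nonempty $\mathcal S\subseteq\mathcal Y$, let $q^{\mathcal S}_v$ be the fraction of members of $\mathcal S$ that contain $v$.

**Lemma 5.4.** *The following holds with probability $1-o(1)$. In the yes case, at least $2^{\eta r}/4$ members of $\mathcal Y$ lie in $U^*$. In the no case, $H(q^{\mathcal S})>H_0+\eta$ for every $\mathcal S\subseteq\mathcal Y$ with $|\mathcal S|\ge n$.*

*Proof.* In the yes case the count is binomial with mean $2^{\lfloor\eta r\rfloor}$, and Chebyshev's inequality applies.

In the no case it suffices to treat $|\mathcal S|=n$. Indeed, $q^{\mathcal S}$ is the average of the frequency vectors of the $n$-element subfamilies of $\mathcal S$, and $H$ is concave.

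There are at most $(n+1)^n$ frequency vectors of $n$-element families. Fix one, say $q$, with $H(q)\le H_0+\eta$. Let $\mathcal T$ be the set of ordered $n$-tuples of distinct independent $r$-sets with frequency vector $q$, and suppose it is nonempty. By symmetry, each component of a uniform element of $\mathcal T$ has marginals $q$. Subadditivity of entropy and Lemma 5.3 give
$$\log|\mathcal T|\le n\big(mh(r/m)-4\eta r\big).$$
Since $\binom mr\ge e^{mh(r/m)}/(m+1)$, we have $p_*\le(n+1)e^{\eta r-mh(r/m)}$. Each tuple survives with probability $p_*^n$. The expected number of surviving tuples, over all such $q$, is therefore at most $\big((n+1)^2e^{-3\eta r}\big)^n=o(1)$. ∎

From now on fix a family $\mathcal Y$ satisfying Lemma 5.4. We amplify the gap $\eta$ by passing to tuples of vertices. Put
$$L=2^{\lceil1/\alpha\rceil},\qquad\zeta=L^{-2},\qquad\kappa=\big(2+\log(1/\alpha)\big)^2 .$$
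Choose an integer $\ell$ between $8\kappa\eta^{-2}\log(1/\zeta)$ and twice that number, and set
$$\lambda_0=\zeta(3\alpha)^\ell,\qquad k=\lceil n/(\zeta\alpha^\ell)\rceil .$$
For $f\in U^\ell$, let $\lambda_{\mathcal S}(f)$ be the fraction of $Y\in\mathcal S$ with $f\in Y^\ell$.

**Lemma 5.5.** *In the no case, for every $\mathcal S\subseteq\mathcal Y$ of size $k$ and for $f$ uniform on $U^\ell$,*
$$\mathbb E\big[\lambda_{\mathcal S}(f)\,\mathbf 1\{\lambda_{\mathcal S}(f)>\lambda_0\}\big]\le\zeta\alpha^\ell .$$

*Proof.* Draw $Y$ uniformly from $\mathcal S$, and then draw $v_1,\dots,v_\ell$ independently and uniformly from $Y$. The tuple $(v_1,\dots,v_\ell)$ equals $f$ with probability $\lambda_{\mathcal S}(f)/r^\ell$. So it suffices to show that $\lambda=\lambda_{\mathcal S}(v_1,\dots,v_\ell)$ exceeds $\lambda_0$ with probability at most $\zeta$.

Let $\mathcal S_j$ consist of the members of $\mathcal S$ that contain $v_1,\dots,v_j$. Put $T_{j+1}=\log(|\mathcal S_j|/|\mathcal S_{j+1}|)\ge0$, so that $\lambda=\exp(-\sum_jT_j)$.

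Condition on $v_1,\dots,v_j$. Then $Y$ is uniform on $\mathcal S_j$. Thus $v_{j+1}=v$ with probability $q_v^{\mathcal S_j}/r$, and in that event $T_{j+1}=\log(1/q^{\mathcal S_j}_v)$. It follows that $T_{j+1}$ has mean $H(q^{\mathcal S_j})$. It exceeds $z$ with probability at most $e^{-z}/\alpha$, so its second moment is at most $\kappa$.

If $|\mathcal S_j|\ge n$, then Lemma 5.4 and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give, for $t>0$,
$$\mathbb E\big[e^{-tT_{j+1}}\mid v_1,\dots,v_j\big]\le\exp\big(-t(H_0+\eta)+t^2\kappa/2\big).$$
On the event $\lambda>\lambda_0$, every $\mathcal S_j$ has more than $\lambda_0k\ge n$ members. Also $\lambda_0\ge e^{-\ell(H_0+\eta/2)}$ by the choice of $\ell$. Therefore
$$\mathbb P(\lambda>\lambda_0)\le\lambda_0^{-t}\,\mathbb E\prod_{j<\ell}e^{-tT_{j+1}}\mathbf 1\{|\mathcal S_j|\ge n\}\le\exp\big(-\ell t\eta/2+\ell t^2\kappa/2\big).$$
With $t=\eta/(2\kappa)$ the right side is $e^{-\ell\eta^2/(8\kappa)}\le\zeta$. ∎

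### 5.3 The Reduction to Ranking and Selection

**Proposition 5.6.** *In randomized time $2^{O(r\log n)}$ one can construct a budget $N$ and a centered prior with unit variances on $M$ alternatives, where $M$ and $LN$ are at most $2^{O(r\log n)}$. With probability $1-o(1)$, for every $\sigma\in[0,1]$:*

- *in the yes case, some fixed allocation of at most $N$ measurements has value at least $cn^{1/2-\beta}$;*
- *in the no case, $V^*_{LN}\le Cn^{2\beta}$.*

*Proof.* **Construction.** Let $D=k^4$ and $\Delta=\alpha^\ell D\ge n^4$. Since $\ell=O(\alpha^{-3}\log^2n)$,
$$\log D=O(\alpha^{-3}\log^3n)=O(n^{4\beta})=o(r). \tag{9}$$
Draw $f_1,\dots,f_D$ independently and uniformly from $U^\ell$. Put
$$J_Y=\{i:f_i\in Y^\ell\},\qquad N=\lfloor2\cdot3^{-\ell}D\rfloor .$$

By Hoeffding's inequality, the average of a $[0,1]$-valued function over $f_1,\dots,f_D$ is within $1/k\le\zeta\alpha^\ell$ of its mean, except with probability $2e^{-2k^2}$. We apply this to the indicators of the sets $Y^\ell$ and $(U^*)^\ell$, and to the functions in Lemma 5.5. There are at most $3\cdot2^{nk}$ of these functions, and $k\ge n$. So with probability $1-o(1)$,
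$$\Delta/2\le|J_Y|\le2\Delta\quad\text{for all }Y\in\mathcal Y, \tag{10}$$
$$|J_{U^*}|\le N\quad\text{in the yes case}, \tag{11}$$
$$\sum_{i\le D}\lambda_{\mathcal S}(f_i)\mathbf 1\{\lambda_{\mathcal S}(f_i)>\lambda_0\}\le2\zeta\Delta\quad\text{for all }\mathcal S\subseteq\mathcal Y\text{ of size }k,\text{ in the no case}. \tag{12}$$
If (10) fails, the algorithm outputs a trivial instance.

Let $\omega=\lceil\sqrt{2\Delta}\rceil$, so that $2\Delta\le\omega^2\le4\Delta$. Define $u_Y=\omega^{-1}\sum_{i\in J_Y}\pm e_i$ with random signs. By (10), $1/8\le\|u_Y\|^2\le1$. Lemma 5.2 applies with $\tau=1/n$, and we assume its conclusions.

The alternatives are the vectors $e_1,\dots,e_D$ together with
$$a_Y=u_Y+\sqrt{1-\|u_Y\|^2}\;e_Y\qquad(Y\in\mathcal Y),$$
where each $e_Y$ is a new coordinate. Their Gram matrix is rational and has unit diagonal. The bounds on size and running time follow from (9) and $|\mathcal Y|\le n^r$. In particular $\log M\le n$.

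**Yes case.** Measure each $e_i$ with $i\in J_{U^*}$ once, as (11) allows. The corresponding coordinates of $\hat g$ are independent normal variables of variance $1/(1+\sigma^2)\ge1/2$, and all other coordinates vanish.

For $Y\subseteq U^*$ the vector $u_Y$ is supported on the measured coordinates. By Lemma 5.2(a), $\|u_Y-u_{Y'}\|^2\ge1/8$ for $Y\ne Y'$. So at least $2^{\eta r}/4$ alternatives have posterior means at pairwise $L^2$ distance at least $1/4$. By Sudakov's inequality the value is at least $c\sqrt{\eta r}\ge c'n^{1/2-\beta}$.

**No case.** Fix a sample path of any policy with $LN$ measurements. Let $Q=Q_{LN}$, so that $\operatorname{tr}Q\le LN$. Put $\psi_Y^2=\omega^{-2}\sum_{i\in J_Y}Q_{ii}$. For any $\mathcal S\subseteq\mathcal Y$ of size $k$, (12) and $0\le Q_{ii}\le1$ give
$$\frac1k\sum_{Y\in\mathcal S}\psi_Y^2=\frac1{\omega^2}\sum_{i\le D}\lambda_{\mathcal S}(f_i)Q_{ii}\le\frac{\lambda_0LN+2\zeta\Delta}{2\Delta}\le\zeta L+\zeta\le\frac1{n^2}.$$
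Hence fewer than $k$ sets $Y$ have $\psi_Y>1/n$. At most $n^2LN$ sets have $e_Y^TQe_Y>1/n^2$. At most $D^2$ sets violate Lemma 5.2(b) for the leading $D\times D$ block of $Q$. Every remaining set satisfies
$$\sqrt{a_Y^TQa_Y}\le\sqrt{u_Y^TQu_Y}+\sqrt{e_Y^TQe_Y}\le5/n .$$
Counting $e_1,\dots,e_D$ as exceptions too, there are at most $k+n^2LN+D^2+D\le4D^2$ exceptions on every path. By (3) and (9),
$$V^*_{LN}\le\sqrt{2\log(1+4D^2)}+\frac5n\sqrt{2\log(1+M)}\le Cn^{2\beta}.\qquad∎$$

**Theorem 5.7.** *Under Assumption 1, for every $\epsilon\in(0,1/2)$, no efficient policy has ratio $(\log M)^{1/2-\epsilon}$. This remains true when all of the following hold:*

- *the prior is centered with unit variances, and $\sigma$ is any fixed rational in $[0,1]$;*
- *the benchmark is the best fixed allocation of $N$ measurements;*
- *the policy may take $\lfloor2^{(\log M)^{\epsilon/4}}\rfloor N$ measurements.*

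*Proof.* Choose a rational $\beta\in[\epsilon/4,\epsilon/3)$ and run such a policy on the instance of Proposition 5.6. Since $\log M\le n$, it takes at most $LN$ measurements.

Its value is at least $cn^{\epsilon-\beta}$ in the yes case and at most $Cn^{2\beta}$ in the no case. Since $\epsilon>3\beta$, Lemma 5.1 distinguishes the two cases with bounded error. The total time is $2^{O(n^{1-\beta}\log n)}\le2^{O(m_0^{1-\beta/2})}$, which contradicts Assumption 1. ∎

### 5.4 Hardness under Weaker Assumptions

A different reduction needs only standard assumptions about NP. It uses noiseless measurements and reaches a smaller exponent. The proof is in Appendix A.5.

**Theorem 5.8.** *Consider centered priors and $\sigma=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has a constant ratio. Unless NP has bounded-error randomized quasi-polynomial-time algorithms, no efficient policy has ratio $(\log M)^{1/4-\epsilon}$ for any $\epsilon>0$.*

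## 6 Conclusion

For correlated normal beliefs, the best ratio to the Bayes-optimal policy that can be reached in polynomial time is $(\log M)^{1/2-o(1)}$, assuming Almost-ETH. KG reaches it when started from a farthest-point design whose size is matched to the noise. A constant ratio is NP-hard to reach in general, although the same policy has one for the usual kernels in fixed dimension.

Three questions remain open. Our upper and lower bounds differ by a factor $(\log M)^{o(1)}$. We do not know whether the exponent $1/2$ follows from the weaker assumptions of Theorem 5.8. We have also proved no guarantee for KG without an initial design.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Let $t_i^n=u_i^TQ_nu_i$. This number is nondecreasing in $n$ and is known before the $n$th observation. Define
$$B_{ij}=\sum_{n=1}^N\langle u_i,\hat g^n-\hat g^{n-1}\rangle\,\mathbf 1\{\epsilon_j^2<t_i^n\le\epsilon_{j-1}^2\}.$$
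Increments with $t_i^n=0$ vanish, so $\langle u_i,\hat g^N\rangle=\sum_jB_{ij}$. The terms of $B_{ij}$ are conditionally centered normal, and their conditional variances sum to at most $\epsilon_{j-1}^2$.

Let $E_{ij}$ be the event $t_i^N>\epsilon_j^2$. Outside this event $B_{ij}=0$. Whether $n$ is the first time with $t_i^n>\epsilon_j^2$ is known before the $n$th observation. Conditioning at that time and using the exponential martingale gives, for $z>0$,
$$\mathbb E\big[e^{zB_{ij}}\mathbf 1_{E_{ij}}\big]\le e^{z^2\epsilon_{j-1}^2/2}\,\mathbb P(E_{ij}).$$
Since $\sum_i\mathbb P(E_{ij})\le K_j$, we obtain
$$\mathbb E\exp\big(z\max_iB_{ij}^+\big)\le(1+K_j)\,e^{z^2\epsilon_{j-1}^2/2}.$$
Jensen's inequality and optimization over $z$ give $\mathbb E\max_iB_{ij}^+\le\epsilon_{j-1}\sqrt{2\log(1+K_j)}$. Summing over $j$ proves the lemma. ∎

### A.2 Proof of Theorem 4.4

Constants here depend on $p$, $\nu$ and $A$. As in Theorem 4.2 we may assume $\theta^0=0$ and $N\ge2$. By the proof of Proposition 4.1 we may also assume that $s<M$ is resolved, so that (5)–(7) hold.

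Suppose $\rho<1/A$. Then every $x$ is within Euclidean distance $(A\rho)^{1/\nu}$ of $x'$. For $0<t\le1$, a volume bound shows that the residuals $r_x$ can be covered by $s(C/t)^{p/\nu}$ balls of radius $t\rho$. Dudley's bound gives $\mathbb E\max_x\langle r_x,g\rangle\le C\rho\sqrt{\log s}$. The result follows from (5) and (7).

Suppose $\rho\ge1/A$. Then $v(Z_0)\ge c\sqrt{\log s}$ by (5). For $j\ge0$ let $\mathcal X_j$ be a maximal $2^{-j}$-separated subset of $\mathcal X$ in the Euclidean metric. For $j\ge1$, give each $y\in\mathcal X_j$ a nearest parent $y^-\in\mathcal X_{j-1}$.

The vectors of level $0$ are $a_y$ for $y\in\mathcal X_0$. The vectors of level $j\ge1$ are $a_y-a_{y^-}$ for $y\in\mathcal X_j$. Since $\mathcal X_J=\mathcal X$ for some $J$, every $a_x$ is a sum of one vector from each level $0,\dots,J$. The vectors of level $j$ have norm at most $b_j=C2^{-j\nu}$.

By exponential decay and a volume bound, the restriction of $\Sigma$ to $\mathcal X_j$ has absolute row sums at most $C2^{jp}$. Each parent has at most $C$ children. Therefore the vectors $u$ of level $j$ satisfy $\sum uu^T\preceq C2^{jp}I$, and (6) gives $\sum u^TQ_Nu\le C2^{jp}s$.

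Apply Lemma 2.1 to level $j$ with $\epsilon_i=2^{-i}b_j$ and $K_i=C4^i2^{j(p+2\nu)}s$. That level contributes at most $C2^{-j\nu}\sqrt{j+\log s}$. Summing over $j$ gives $V_N^*\le C\sqrt{\log s}$. ∎

### A.3 Proof of Lemma 5.2

Let $p_0=e^{-\tau^2\omega^2/8}\le(\tau/K)^2$. By Hoeffding's inequality, (a) fails with probability at most $K^2e^{-\omega^2/512}\le K^2p_0^4\le\tau/K$.

For a $D\times D$ matrix $B$, put $\psi_t(B)=\omega^{-1}\big(\sum_{i\in J_t}\|Be_i\|^2\big)^{1/2}$. Then $\mathbb E\|Bu_t\|\le\psi_t(B)$.

A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $z$ with probability at most $e^{-z^2/8}$ [3, Theorem 6.10]. If $B$ has operator norm at most 1, then $\|Bu_t\|$ is convex and $\omega^{-1}$-Lipschitz in the signs. So the event $\|Bu_t\|>\psi_t(B)+\tau$ has probability at most $p_0$. These events are independent over $t$.

The unit ball of the operator norm has a $\tau$-net of size at most $(3/\tau)^{D^2}$. The probability that some matrix in the net has $D^2$ or more such indices $t$ is at most
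$$(3Kp_0/\tau)^{D^2}\le3\tau/K .$$
Both $\|Bu_t\|$ and $\psi_t(B)$ are 1-Lipschitz in $B$ for the operator norm. Approximating $Q^{1/2}$ by a matrix in the net proves (b). ∎

### A.4 Proof of Lemma 5.3

Write $\operatorname{Ent}$ for Shannon entropy, and let $\Gamma(z)=e^zh(e^{-z})$ for $z\ge0$. With $y=e^{-z}$ we have $\Gamma'(z)=-\log(1-y)/y$. Hence $\Gamma$ is concave, $\Gamma'\ge1$, and $\Gamma'\le2$ on $[H_0,\infty)$. Jensen's inequality with weights $q_v/r$ gives
$$\sum_vh(q_v)\le r\,\Gamma(H(q)),\qquad\text{while}\qquad r\,\Gamma(H_0)=mh(r/m). \tag{13}$$
Let $T=\{v:q_v\ge\xi\alpha\}$, and take a maximal matching in the subgraph induced by $T$.

*Case 1: the matching has at least $\xi n$ edges.* The endpoints $u,v$ of a matched edge never both belong to $Y$. Under the product of their marginals they would both belong with probability $q_uq_v$. By data processing, the mutual information of their indicators is at least
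$$-\log(1-q_uq_v)\ge\xi^2\alpha^2 .$$
Subadditivity over the matched pairs and the remaining vertices, together with (13), gives
$$\operatorname{Ent}(Y)\le\sum_vh(q_v)-\xi^3\alpha^2n\le mh(r/m)+2\eta r-6\eta r .$$

*Case 2: the matching has fewer than $\xi n$ edges.* The unmatched vertices of $T$ form an independent set, so
$$|T|\le(1-\delta)m+2\xi n\le t:=(1-\delta/2)m .$$
The probability vector $q/r$ has mass at most $\xi$ outside $T$, and $n/t\le6$. Therefore
$$H(q)+\log r=\operatorname{Ent}(q/r)\le\log t+h(\xi)+\xi\log6\le\log m-\delta/4 .$$
Thus $H(q)\le H_0-\delta/4$. By subadditivity, (13) and $\Gamma'\ge1$, we get $\operatorname{Ent}(Y)\le mh(r/m)-\delta r/4$. This suffices because $\delta/4\ge4\eta$. ∎

### A.5 Proof of Theorem 5.8

We use the PCP theorem with parallel repetition [6, 21] in the following form. Given a formula of size $n$ and a rational $\tau\le1/16$, one can construct in time $n^{O(\log(1/\tau))}$ a bipartite graph with edge set $E$, a label set $\Omega$, and a set of allowed label pairs for each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than $\tau^6|E|$ edges.

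By taking disjoint copies we may assume $D:=|E|\ge n$. Put $n_1=D|\Omega|^2$ and $K=n_1^{\lceil\tau^{-4}\rceil}$. We will have $1/\tau\le(\log n)^{O(1)}$.

**Construction.** The space is the orthogonal sum of $\mathbb R^E$, one block $\mathbb R^{\deg v}$ for each vertex–label pair $(v,a)$, and coordinates $p_1,\dots,p_K$. The alternatives are *probes* and *targets*.

- For each $(v,a)$ there are $\deg v$ label probes, which touch the block $(v,a)$.
- For each edge $uv$ and each allowed pair $(a,b)$ there is one edge probe, which touches the blocks $(u,a)$ and $(v,b)$.

Number the probes $j=1,2,\dots$; there are at most $3n_1$. In each block it touches, probe $j$ has the component $c_0(1,j,j^2,\dots)$. Let $z_j$ be the sum of these components, with the rational $c_0>0$ chosen so that all $\|z_j\|\le1/2$. A label probe is the vector $z_j$. An edge probe is $z_j$ plus $\gamma$ times the coordinate vector of its edge.

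We now fix $\gamma$. The nonzero singular values of any matrix formed from the $z_j$ are at least $2^{-\mathrm{poly}(n_1)}$, since its entries are rationals of polynomial length. We can therefore choose $\gamma=2^{-\mathrm{poly}(n_1)}$ with the following property. For any set $A$ of probes, every vector of norm at most 1 in the span of $\{z_j:j\in A\}$ can be written as
$$\sum_{j\in A}b'_jz_j\qquad\text{with}\qquad\gamma\sum_j|b'_j|\le(3D)^{-1/2}. \tag{14}$$

Take $u_1,\dots,u_K\in\mathbb R^E$ from Lemma 5.2, with $J_t=E$ and $\omega=\lceil\sqrt D\rceil$. The hypothesis of that lemma holds for large $n$, and we assume its conclusions. The targets are the vectors $\tau u_t+p_t$. The budget is $N=3D$.

**Satisfiable case.** Measure the $2D$ label probes and the $D$ edge probes of a satisfying labeling. Vandermonde matrices are invertible, so the label probes reveal $g$ on the chosen blocks. The edge probes then reveal $g$ on $\mathbb R^E$. The targets have posterior means $\tau\langle u_t,g\rangle$. Lemma 5.2(a) and Sudakov's inequality give
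$$V_N^*\ge c\tau\sqrt{\log K}\ge\frac c\tau\sqrt{\log n_1}. \tag{15}$$

**Unsatisfiable case.** Fix a sample path of any policy. Let $A$ and $T$ be the sets of measured probes and targets, and let $Q$ project onto their span. Call a block $(v,a)$ *heavy* if more than $\deg v$ probes of $A$ touch it. Let $E_A$ be the set of edges that have an allowed pair with both blocks heavy.

Each probe touches at most two blocks, so the sum of $\deg v$ over heavy blocks is at most $6D$. The vertices with more than $\tau^{-2}$ heavy labels therefore meet at most $6\tau^2D$ edges. Give every other vertex a uniformly random heavy label, if it has one. Each remaining edge of $E_A$ is satisfied with probability at least $\tau^4$, so there are at most $\tau^2D$ such edges. Hence $|E_A|\le7\tau^2D$.

Let $\Pi$ project onto the coordinates $E\setminus E_A$. Let $y$ be a unit vector in the range of $Q$, written as a combination of the measured vectors. The coefficient of target $t$ is $\langle y,p_t\rangle$. Call the coefficient of probe $j$ simply $b_j$. The block component $\sum b_jz_j$ has norm at most 1, so it has a representation $b'$ as in (14).

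Now $\sum(b_j-b'_j)z_j=0$. Within a block $(v,a)$, the components of any $\deg v$ or fewer probes touching it are linearly independent. So $b_j\ne b'_j$ only if every block touched by $j$ is heavy. In particular $b_j=b'_j$ for every edge probe whose edge lies outside $E_A$. It follows that
$$\|\Pi y\|^2\le\frac2N+2\tau^2\Big\|\sum_{t\in T}\langle y,p_t\rangle u_t\Big\|^2 .$$

Sum this over an orthonormal basis of the range of $Q$, which has at most $N$ elements. The operator $\sum_{t\in T}u_tp_t^T$ has squared Frobenius norm at most $N$, so
$$\sum_{e\in E}Q_{ee}\le|E_A|+2+2\tau^2N\le16\tau^2D .$$
By Lemma 5.2(b), all but $D^2$ targets have $\|Qu_t\|\le7\tau$. Unmeasured targets have $Qp_t=0$. Thus all but $D^2+N+3n_1\le7n_1^2$ alternatives satisfy $\|Qa_x\|\le7\tau^2$. Applying (3) with $\epsilon_0=2$ gives
$$V_N^*\le2\sqrt{2\log(1+7n_1^2)}+7\tau^2\sqrt{2\log(1+M)}\le C\sqrt{\log n_1}. \tag{16}$$

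**Conclusion.** The constants in (15) and (16) are absolute. By Lemma 5.1, an efficient policy with ratio at most $c'/\tau$ decides satisfiability with bounded error in time $M^{O(1)}$.

For constant $\tau$ this time is polynomial, which proves the first claim. For the second, take $1/\tau=\lceil(\log n)^j\rceil$ with $j$ fixed. Then $\log M=O((\log n)^{4j+2})$, so the time is quasi-polynomial and $1/\tau=\Omega\big((\log M)^{j/(4j+2)}\big)$. Choosing $j$ large completes the proof. ∎
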